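# Minimax group fairness with a single model: the limits of black-box reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether reweighting $k$ groups can make a black-box learner return one model with small risk on every group. The learner minimizes any weighted risk up to an error $\gamma$, and its group risks are $\lambda$-Lipschitz in the weights. No-regret methods then produce an ensemble with excess worst-group risk of order $\gamma$, and by Brouwer's theorem some single reweighting does equally well. We prove that this reweighting cannot be found efficiently, even very approximately. With polynomially many training runs, the optimal excess risk is $\sqrt{\lambda\gamma}$ in general and $\min\{k\gamma,\sqrt{\lambda\gamma}\}$ in the realizable case, up to logarithmic factors. In the realizable case with $\lambda/\gamma\ge k^3$, reaching risk $A\gamma$ takes $(\lambda/\gamma)^{\Theta(k/A)}$ runs. We also show that the ensembles built by multiplicative weights have optimal size among efficient methods, although one model would suffice.

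## 1 Introduction

Minimax group fairness, group-robust learning and data mixing share one goal: a predictor whose risk is small on each of several sub-populations. The general-purpose solution reduces this goal to ordinary learning. One runs multiplicative weights over the groups and trains a model for each weight vector (Chen et al., 2017; Agarwal et al., 2018; Cotter et al., 2019; Diana et al., 2021). The output is a randomized ensemble, which is costly to deploy and treats identical individuals differently. Another line of work therefore searches for one weight vector and trains one model on it (Martinez et al., 2020; Xie et al., 2023; Cortes et al., 2026).

The second approach is much less understood. If the learner is continuous in the weights, the fixed-point argument of Mansour et al. (2008) shows that some reweighting matches the guarantee of the ensemble. Hoffman et al. (2017) ask whether such weights can be found efficiently, and recall the exponential lower bound of Hirsch et al. (1989) for black-box fixed points. That bound concerns a small additive error. It does not exclude an efficient method that loses a constant or logarithmic factor. On the positive side, known guarantees for a single model lose much more: they scale with the square root of the learner's error (see, e.g., Elenter et al., 2024). To our knowledge, it was open whether black-box reweighting can avoid this loss. We show that it cannot.

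**Contributions.** **i)** We determine, up to logarithmic factors, the best worst-group risk of a single model found with polynomially many training runs. Retraining on averaged no-regret weights is nearly optimal, and in the realizable case so are uniform weights. **ii)** For realizable problems with polynomially large $\lambda/\gamma$, we determine the exponent of the number of runs up to a constant. **iii)** We prove that stability of the learner does not allow smaller ensembles.

**Organization.** Section 2 defines the problem. Section 3 develops the tools and relates them to earlier work. Section 4 gives the algorithm and Section 5 states the main theorems. The appendices contain the proofs.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathcal S_k$ for the probability simplex, $e_i$ for its vertices and $u$ for the uniform vector. We set $(x)_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{1,(x)_+\}$. Lipschitz constants of maps on $\mathcal S_k$ are taken from $\ell_1$ to $\ell_\infty$. The letters $c,C$ denote positive absolute constants that may change between statements.

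## 2 Problem setup

There are $k\ge2$ groups and a class $\mathcal H$ of models. A model $h$ has a vector of group risks $R(h)\in[0,1]^k$. Define
$$V(z)=\inf_{h\in\mathcal H}\langle z,R(h)\rangle,\qquad v^\star=\max_{z\in\mathcal S_k}V(z).$$
By the minimax theorem, $v^\star$ is the optimal worst-group risk of randomized predictors. The problem is *realizable* if some model has $R(h)=0$, in which case $V\equiv0$. The general case is called *agnostic*.

A *learner* maps weights $z\in\mathcal S_k$ to a model $h_z$. We write $L(z)=R(h_z)$ and fix $0<\gamma\le\min\{1,\lambda\}$.

**Assumption 2.1 (Accurate and stable learner).** For all $z,z'\in\mathcal S_k$,
$$\langle z,L(z)\rangle\le V(z)+\gamma,\qquad \|L(z)-L(z')\|_\infty\le\lambda\|z-z'\|_1 .$$

The second condition is a weighted form of uniform stability (Bousquet and Elisseeff, 2002).

A *run* submits $z$ and observes $L(z)$ exactly. A *procedure* makes runs adaptively, may be randomized, and returns one of the submitted vectors. Its *excess risk* is
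$$\mathcal E(z)=\max_iL_i(z)-v^\star .$$
Let $\mathsf Q(\varepsilon)$ be the least number of runs with which some procedure achieves $\mathcal E\le\varepsilon$ with probability at least $1/2$, for every class and learner satisfying Assumption 2.1. It has a realizable and an agnostic version.

**Remark 2.1.** Every subset of $[0,1]^k$ is the set of risk vectors of a class of binary classifiers. Let group $i$ be uniform on $\{i\}\times[0,1]$ with label $0$, and associate to a vector $v$ the classifier $(i,x)\mapsto\mathbb 1\{x<v_i\}$. We therefore identify models with their risk vectors. In our lower bounds the class is known to the procedure, and inspecting $h_z$ reveals nothing beyond $L(z)$.

## 3 Our methodology

**A good reweighting exists.** We start from a standard form of Brouwer's theorem.

**Lemma 3.1.** For every continuous $g:\mathcal S_k\to\mathbb R^k$, some $p\in\mathcal S_k$ is supported on the largest coordinates of $g(p)$. In particular, $\mathcal E(z)\le\gamma$ for some $z$.

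**What the dual problem gives.** The function $V$ is concave, so it is easy to maximize approximately. The next lemma describes the neighborhood of an approximate maximizer.

**Lemma 3.2 (Localization).** Suppose that $V(\bar z)\ge v^\star-2\gamma$. Then, for all $\alpha\in(0,1]$ and $p\in\mathcal S_k$,
$$\big\langle p,\,L((1-\alpha)\bar z+\alpha p)\big\rangle\le v^\star+3\gamma/\alpha .$$

Taking $p=e_i$ and balancing $\gamma/\alpha$ against $\lambda\alpha$ yields the rate $\sqrt{\lambda\gamma}$. Our main work is to show that this elementary bound is nearly the best possible.

**Ties are the obstacle.** Consider the realizable learner that puts risk $k\gamma$ on the lightest group and no risk elsewhere. It is accurate, and no reweighting helps against it. A stable learner cannot imitate it where many groups are tied, and by Lemma 3.1 such ties cannot all be removed. We hide them instead.

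A random tie-breaking rule is unlikely to have a tie at a fixed $z$, but an adaptive procedure can learn the rule and move to its ties. We therefore use a long chain of independent secret rules. When the procedure reaches a tie of one rule, the learner passes to a later one. The difficulty is that the procedure can sit near the ties of many known rules at once. The transition must be Lipschitz and still involve only a bounded number of rules.

**Selecting an interior point.** Let $\mathcal M_T$ be the set of non-increasing sequences $(M_t)_{t\in\mathbb Z}$ with $M_t=1$ for $t\le0$ and $M_t=0$ for $t>T$, equipped with the supremum norm.

**Lemma 3.3 (Sparse selection).** There are functions $w_1,\dots,w_{T+1}:\mathcal M_T\to[0,1]$, each $8\log_2(T+1)$-Lipschitz, such that for every $M$:

1. $w_t(M)>0$ only if $M_{t-1}>0$ and $M_t<1$;
2. at most $96$ of the values $w_t(M)$ are non-zero, and at least one equals $1$.

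**Hiding the ties.** A rule is described by a random seed $\omega=(\omega_1,\dots,\omega_r)$ with independent components. Component $j$ defines a *clearance* $\phi_j(\omega_j,z)\in[0,1]$, which equals $1$ when $z$ is far from its ties. Let $\bar\phi(\omega,z)$ be the average of the $r$ clearances.

**Lemma 3.4 (Hidden ties).** Let $r\ge4$, $N\ge2^{16}$ and $T=\lfloor N^{r/64}\rfloor$. Suppose that $\bar\phi(\omega,\cdot)$ is $\ell$-Lipschitz for every $\omega$. Suppose also that, for every $z$,
$$\mathbb P\big(\phi_j(\omega_j,z)<1\big)\le1/N\quad\text{for at least }7r/8\text{ indices }j. \tag{1}$$
Then independent copies $\omega^1,\dots,\omega^T$ of the seed determine functions $W_1,\dots,W_T:\mathcal S_k\to[0,1]$ with the following properties.

1. Each $W_t$ is $(\ell r\log_2N)$-Lipschitz, and at most $96$ of them are non-zero at any point.
2. Let a procedure make at most $T$ queries $z$, each answered by the list of all $(t,W_t(z),\omega^t)$ with $W_t(z)>0$. With probability at least $3/4$, every query is *covered*: some $t$ satisfies $W_t(z)=1$ and $\bar\phi(\omega^t,z)>1/2$.

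**Relation to earlier techniques.** The closest lower bounds are those for additively approximate fixed points (Hirsch et al., 1989; Babichenko, 2016). Our agnostic bound is in their spirit. The realizable problem is one-sided and multiplicative, and we need hardness up to a factor of order $k$. Gao et al. (2024) show that even three-fold ties in a Sperner coloring are hard to find. Their triangulations are exponentially fine in the dimension, which here would correspond to an exponentially large $\lambda/\gamma$. Our bounds hold for polynomial values.

We borrow several ideas. Chains of random objects that can only be discovered in order come from optimization lower bounds (Nemirovski, 1994; Carmon et al., 2020). Selecting a scale before selecting a point comes from private interior-point algorithms (Beimel et al., 2013; Bun et al., 2015). Our tie-breaking rules adapt the rounding schemes of Kleinberg and Tardos (2002) and Impagliazzo et al. (2022). The sparse search below follows Althöfer (1994) and Lipton et al. (2003).

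## 4 Proposed algorithm

Let $T_0=\lceil\log k/(2\gamma^2)\rceil$ in the agnostic case and $T_0=0$ in the realizable case.

> **Algorithm 1: Average and retrain**
>
> 1. For $t=1,\dots,T_0$, run the learner on $z_t\propto\exp\big(\sqrt{8\log k/T_0}\,\sum_{s<t}L(z_s)\big)$.
> 2. Let $\bar z$ be the average of the $z_t$, or $\bar z=u$ if $T_0=0$. Run the learner on $\bar z$.
> 3. Optionally, run it on every point of a finite search set built around $\bar z$.
> 4. Return the submitted vector with the smallest worst-group risk.

Steps 1 and 2 are the averaging scheme used by Xie et al. (2023). Step 3 is expensive and serves to locate the complexity of the problem. Its search sets are specified in Appendix B.

## 5 Theoretical guarantees

For a target $\varepsilon>0$, define
$$\kappa=\frac{\lambda\gamma}{\varepsilon^2},\qquad d=\begin{cases}k&\text{(agnostic)},\\ k\gamma/\varepsilon&\text{(realizable)},\end{cases}\qquad \rho=\min\{\kappa,d\}.$$

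**Theorem 5.1 (Upper bounds).** Algorithm 1 satisfies $\mathcal E(\bar z)\le5\sqrt{\lambda\gamma}$. In the realizable case it also satisfies $\mathcal E(\bar z)\le k\gamma$. If $\varepsilon\ge6\gamma$ and $\rho\ge1$, then in both cases
$$\mathsf Q(\varepsilon)\le T_0+1+\min\Big\{e^{C\kappa^2\log^2k},\ (3\lambda/\gamma)^{5d}\Big\}.$$

**Theorem 5.2 (Lower bound).** If $\gamma\le\varepsilon\le1/400$ and $\rho\ge C$, then in both cases
$$\log\mathsf Q(\varepsilon)\ge c\,\rho\log(2\kappa/\rho).$$

Thus one parameter governs the problem. Steps 1 and 2 suffice when $\rho\le1/25$, and the cost grows exponentially with $\rho$ once $\rho$ exceeds a constant.

**Corollary 5.1.** Let $\mathcal E^\star(Q)=\inf\{\varepsilon:\mathsf Q(\varepsilon)\le Q\}$ for $Q\ge2$.

1. In the realizable case,
$$c\min\Big\{1,\frac{k\gamma}{\log Q},\sqrt{\frac{\lambda\gamma}{\log Q}}\Big\}\le\mathcal E^\star(Q)\le\min\big\{1,\,k\gamma,\,5\sqrt{\lambda\gamma}\big\}.$$
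2. In the agnostic case with $T_0<Q\le e^{ck}$, the same bounds hold with the terms involving $k\gamma$ removed.
3. In the realizable case, if $\lambda/\gamma\ge k^3$, $6\le A\le ck$ and $A\gamma\le1/400$, then
$$\mathsf Q(A\gamma)=(\lambda/\gamma)^{\Theta(k/A)}.$$

For example, if $\lambda=1$ and $k\ge\gamma^{-1/2}$, insisting on a single model turns a fast rate $\gamma$ into a slow rate $\sqrt\gamma$. In the regime of item 3, a fixed polynomial budget improves on the guarantee of uniform weights by only a constant factor. Yet some reweighting improves on it by a factor $k$.

**Extension to ensembles.** An *$n$-ensemble* is a mixture, with arbitrary weights, of at most $n$ trained models. Its risk vector is the same mixture of their risk vectors. By (F1) in Appendix D, $n$ rounds of multiplicative weights give an $n$-ensemble with excess risk at most $\gamma+\sqrt{\log k/(2n)}$. Since one model suffices in principle, one might hope to shrink the ensemble by spending more runs.

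**Theorem 5.3 (Ensemble size).** Let $k\ge C$, $\lambda\ge(k/\gamma)^8$, and $b,n\ge1$ with $bn\le k^{1/4}$. For every procedure making at most $\lambda^b$ runs, there are a class and a learner satisfying Assumption 2.1 such that, with probability at least $3/4$, every $n$-ensemble has excess risk at least
$$c\min\Big\{1,\sqrt{\frac{\log k}{bn}}\Big\}.$$

For fixed $b$ and $\gamma\le\sqrt{\log k/n}$, this matches multiplicative weights up to a constant. Earlier bounds of this form (Klein and Young, 2015) apply to games in which no good sparse solution exists. Here a single output of the learner has excess risk at most $\gamma$.

## 6 Conclusion

Stability of a learner guarantees that one reweighting matches the guarantee of an ensemble, but it does not make that reweighting easy to find. Improving substantially on averaged weights requires information about the learner beyond accuracy and stability.

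**Limitations.** Our hard learners are adversarial and the constants are large. The results do not determine the complexity of reweighting for any particular learner, including the rule studied by Hoffman et al. (2017). When $\kappa$ is much smaller than $d$, we only place the exponent of $\mathsf Q$ between $\kappa$ and $\kappa^2$, up to logarithmic factors.

## A Proofs for results in Section 3

**Proof of Lemma 3.1.** Let $\Pi$ be the Euclidean projection onto $\mathcal S_k$. By Brouwer's theorem, $p=\Pi(p+g(p))$ for some $p$. This means $\langle g(p),p'-p\rangle\le0$ for all $p'\in\mathcal S_k$, which is the first claim. For $g=L$ it gives $\max_iL_i(p)=\langle p,L(p)\rangle\le v^\star+\gamma$. ∎

**Proof of Lemma 3.2.** Let $z=(1-\alpha)\bar z+\alpha p$. We have $\langle z,L(z)\rangle\le v^\star+\gamma$ and $\langle\bar z,L(z)\rangle\ge V(\bar z)\ge v^\star-2\gamma$. Hence
$$\alpha\langle p,L(z)\rangle\le v^\star+\gamma-(1-\alpha)(v^\star-2\gamma)\le\alpha v^\star+3\gamma.\qquad∎$$

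**Proof of Lemma 3.3.**

*Choosing a scale.* For $x\in(0,1)$ let $\tau(x)=\min\{t:M_t\le x\}\in[T+1]$. For $x\le1/2$ let $I_x$ be the integer interval $[\tau(1-x),\tau(x)]$. These intervals are non-empty and shrink as $x$ grows. Every $t\in I_x$ satisfies $M_{t-1}>x$ and $M_t\le1-x$. Put $H=\log_2(T+1)$ and
$$J(M)=8\int_{1/8}^{1/4}\log_2|I_x|\,dx\in[0,H].$$
Then $|I_{1/4}|\le2^{J(M)}\le|I_{1/8}|$.

Let $\|M-M'\|_\infty=\delta\le1/8$. Then $\tau'(x+\delta)\le\tau(x)$ and $\tau(1-x)\le\tau'(1-x-\delta)$, so $I'_{x+\delta}\subseteq I_x$. In the integral defining $J(M')$, bound the integrand by $H$ on $[1/8,1/8+\delta]$ and use this inclusion on the rest. This gives $J(M')\le J(M)+8H\delta$. The same inequality is trivial for $\delta>1/8$. By symmetry, $J$ is $8H$-Lipschitz.

*Choosing a point.* For $j\ge0$ and $t\in2^j\mathbb Z$, let $D_{j,t}=M_{t-3\cdot2^j}-M_{t+3\cdot2^j}\ge0$. Define
$$w_t(M)=\max_{j\ge0:\ 2^j\mid t}\operatorname{clip}\Big(\min\big\{2-|J(M)-j|,\ 8M_{t-1},\ 8(1-M_t),\ 4D_{j,t}-1\big\}\Big).$$
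Each of the four terms is $8H$-Lipschitz, so $w_t$ is too. Property 1 is immediate.

*Sparsity.* At most four integers $j$ satisfy $|J(M)-j|<2$. For each of them, telescoping gives $\sum_{t\in2^j\mathbb Z}D_{j,t}=6$, so fewer than $24$ indices have $D_{j,t}>1/4$. Hence at most $96$ values are non-zero.

*One value equals 1.* Take $j=\lfloor J(M)\rfloor$, so that $|I_{1/8}|\ge2^j$ and $|I_{1/4}|<2^{j+1}$. Choose $2^j$ consecutive integers inside $I_{1/8}$ that include a point of $I_{1/4}$. One of them, $t$, is a multiple of $2^j$. Since $t\in I_{1/8}$, the first three terms are at least $1$. Moreover $I_{1/4}$ lies strictly between $t-3\cdot2^j$ and $t+3\cdot2^j$. Hence $D_{j,t}\ge3/4-1/4$, and the fourth term is at least $1$. ∎

**Proof of Lemma 3.4.** For $t\in[T]$ define
$$\sigma_t(z)=\operatorname{clip}\big(3-4\bar\phi(\omega^t,z)\big),\qquad M_t(z)=\max_{t\le t'\le T}\sigma_{t'}(z).$$
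Extend $M(z)$ to an element of $\mathcal M_T$ and set $W_t(z)=w_t(M(z))$.

*Part I.* The map $M$ is $4\ell$-Lipschitz. Since $T\ge2$, we have $\log_2(T+1)\le2\log_2T\le\frac r{32}\log_2N$. Property 1 now follows from Lemma 3.3.

*Part II.* Fix $z$. If $\sigma_t(z)>0$, then more than $r/4$ clearances of $\omega^t$ are below $1$. More than $r/8$ of these have indices satisfying (1). By independence and a union bound over sets of indices,
$$\mathbb P(\sigma_t(z)>0)\le2^rN^{-r/8}\le N^{-r/16}\le T^{-4}. \tag{2}$$

Consider a modified interaction in which the $n$-th query $z_n$ is answered with $\sigma_t$ replaced by $0$ for all $t\ge n$. By property 1 of Lemma 3.3, this answer lists only indices $t\le n$, so it depends only on $z_n$ and $\omega^1,\dots,\omega^n$. By induction, $z_n$ is a function of the procedure's coins and of $\omega^1,\dots,\omega^{n-1}$. By (2), with probability at least $1-T^{-2}\ge3/4$,
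$$\sigma_t(z_n)=0\qquad\text{for all }n\le t\le T.$$

On this event the modified answers are the true ones, so the two interactions coincide. For each query, Lemma 3.3 gives an index $t\le n\le T$ with $W_t(z_n)=1$ and $M_t(z_n)<1$. Then $\sigma_t(z_n)<1$, that is, $\bar\phi(\omega^t,z_n)>1/2$. ∎

## B Proof of the upper bounds

**Proof of Theorem 5.1.**

*Averaged weights.* In the agnostic case let $\bar L$ be the average of the $L(z_t)$. It is the risk vector of a randomized predictor, so $\max_i\bar L_i\ge v^\star$. By concavity, accuracy and (F1),
$$V(\bar z)\ge\frac1{T_0}\sum_t\langle z_t,L(z_t)\rangle-\gamma\ge\max_i\bar L_i-2\gamma\ge v^\star-2\gamma.$$
In the realizable case $V(\bar z)=v^\star=0$. So Lemma 3.2 applies in both cases. With $p=e_i$ and stability, it gives
$$L_i(\bar z)\le v^\star+3\gamma/\alpha+2\lambda\alpha.$$
Take $\alpha=\sqrt{\gamma/\lambda}$. In the realizable case we also have $L_i(u)\le k\langle u,L(u)\rangle\le k\gamma$.

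For the searches, assume $\varepsilon\ge6\gamma$ and $\rho\ge1$. Put $\alpha=6\gamma/\varepsilon$ and
$$g_i(p)=L_i((1-\alpha)\bar z+\alpha p)-v^\star.$$
The map $g$ is $6\kappa\varepsilon$-Lipschitz, and $\langle p,g(p)\rangle\le\varepsilon/2$ by Lemma 3.2.

*Sparse search.* Let $s=\lceil1152\kappa^2\log(4k)\rceil$, and let $\hat p$ be the empirical distribution of $s$ independent draws from $p$. Apply Lemma 3.1 to the continuous map $\bar g(p)=\mathbb E\,g(\hat p)$. We obtain $p$ such that $\bar g_i(p)=U:=\max_j\bar g_j(p)$ on its support.

Changing one draw changes $g_i(\hat p)$ by at most $12\kappa\varepsilon/s$. By (F2) and a union bound, some outcome satisfies $\|g(\hat p)-\bar g(p)\|_\infty\le\varepsilon/4$. For this outcome,
$$U-\varepsilon/4\le\langle\hat p,g(\hat p)\rangle\le\varepsilon/2,\qquad\text{so}\qquad\max_ig_i(\hat p)\le U+\varepsilon/4\le\varepsilon.$$
It therefore suffices to try all empirical distributions, of which there are at most $k^s$.

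*Agnostic net search.* By Lemma 3.1, $\max_ig_i(p)\le\varepsilon/2$ for some $p$. Hence a $1/(12\kappa)$-net of $\mathcal S_k$ contains a solution. By (F3) its size can be taken at most $(25\kappa)^k\le(\lambda/\gamma)^k$.

*Realizable net search.* For a probability vector $p=(p_0,\dots,p_k)$ let
$$z(p)=\tfrac12u+\tfrac12\Big(p_0u+\sum_{i\ge1}p_ie_i\Big).$$
Apply Lemma 3.1 to the map $p\mapsto(\varepsilon/2,\,L(z(p)))\in\mathbb R^{k+1}$, and let $U$ be the largest coordinate at the resulting point. If $U>\varepsilon/2$, then $p_0=0$ and $\langle z(p),L(z(p))\rangle\ge U/2>\gamma$, a contradiction. So $U=\varepsilon/2$.

Each $i\ge1$ in the support of $p$ contributes at least $\varepsilon/(4k)$ to the weighted risk. There are thus at most $s=\lfloor4d\rfloor$ such indices, and $3d\le s\le k$. Try every set of $s$ indices, each with an $(\varepsilon/\lambda)$-net for $p$. Since $z(\cdot)$ is $\frac12$-Lipschitz in $\ell_1$, one of these points has worst-group risk at most $\varepsilon$. As $\kappa\ge1$ implies $\lambda\ge\varepsilon$, the number of points is at most
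$$\binom ks\Big(\frac{3\lambda}\varepsilon\Big)^{s+1}\le\Big(\frac\varepsilon\gamma\Big)^s\Big(\frac{3\lambda}\varepsilon\Big)^{s+1}\le\Big(\frac{3\lambda}\gamma\Big)^{5d}.\qquad∎$$

## C Proofs of the lower bounds

Each construction below satisfies Assumption 2.1 for every value of the seeds. In each, $L(z)$ can be computed from $z$ and the list in Lemma 3.4. Hence, for any procedure making at most $T$ runs, some fixed choice of seeds makes all its runs covered with probability at least $3/4$.

**Proof of Theorem 5.2.** For a small absolute constant $c_1$, set
$$r=\lfloor c_1\rho\rfloor,\qquad N=2^{16}\sqrt{\kappa/\rho}.$$
Then $r\ge4$ when $\rho\ge C$, and
$$rN^2\varepsilon^2/\gamma\le2^{32}c_1\lambda. \tag{3}$$

Arrange $rm$ of the groups in $r$ rows of length $m$, indexed by $(j,a)\in[r]\times[m]$. The other groups have risk $0$ in every model. The row length $m$, a scale $\theta$ and scores $y_{j,a}(z)\ge0$ are as follows.

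| | $m$ | $\theta$ | $y_{j,a}(z)$ |
|---|---|---|---|
| realizable | $\lceil10^4\varepsilon/\gamma\rceil$ | $16/(rm)$ | $z_{j,a}/\theta$ |
| agnostic | $200$ | $\gamma/(1200r\varepsilon)$ | $(z_{j,a}-\min_{a'}z_{j,a'})/\theta$ |

In both cases $rm\le k$ if $c_1\le1/(2\cdot10^4)$.

Call a row *good* at $z$ if at least $m/200$ of its scores are at most $1$. In the agnostic case every row is good. In the realizable case a row that is not good has total weight above $m\theta/2=8/r$. So at least $7r/8$ rows are good in both cases.

*Part I: the seeds.* The component $\omega_j$ consists of a uniform threshold $\xi\in[2,3]$ and an independent uniform ordering $\prec$ of $[m]$. With $\eta=1/(400N)$, define
$$\psi_{j,a}(z)=\operatorname{clip}\Big(\eta^{-1}\min\big\{\xi-y_{j,a},\ \min_{a'\prec a}(y_{j,a'}-\xi)\big\}\Big),\qquad \phi_j=\max_a\psi_{j,a},$$
where an empty minimum is $+\infty$. If $\psi_{j,a}>0$, then $a$ is the first index whose score is below $\xi$. So at most one entry per row is positive, and its score is below $3$.

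Fix $z$ and a good row $j$. Given $\xi$, let
$$E=\{a:y_{j,a}\le\xi-\eta\},\qquad F=\{a:|y_{j,a}-\xi|<\eta\}.$$
Then $|E|\ge m/200$ and $\mathbb E|F|\le2\eta m$. If the first element of $E\cup F$ lies in $E$, then $\phi_j=1$. Therefore
$$\mathbb P(\phi_j<1)\le\mathbb E\frac{|F|}{|E|+|F|}\le400\eta=\frac1N,$$
which is (1).

Between $z$ and $z'$, each $\psi_{j,a}$ changes by at most $\frac{800N}\theta\sum_{a'}|z_{j,a'}-z'_{j,a'}|$. The rows are disjoint, so Lemma 3.4 applies with $\ell=800N/(r\theta)$. Writing $\psi^t$ for the functions built from $\omega^t$, set
$$G_{j,a}(z)=\max_{t\in[T]}\min\{W_t(z),\,2\psi^t_{j,a}(z)\}\in[0,1].$$
This map has three properties.

- **(G1)** It is $N^2/\theta$-Lipschitz, because $800\log_2N\le N$.
- **(G2)** Each row has at most $96$ non-zero entries, all with score below $3$.
- **(G3)** At a covered point, some entry equals $1$.

*Part II: the realizable learner.* Take the class $[0,1]^k$ and $L=2\varepsilon G$. By (G2),
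$$\langle z,L(z)\rangle\le2\varepsilon\cdot96r\cdot3\theta=9216\,\varepsilon/m\le\gamma.$$
By (G1), the Lipschitz constant of $L$ is at most $\varepsilon N^2rm/8\le2500\,rN^2\varepsilon^2/\gamma$. By (3) this is at most $\lambda$ for small $c_1$. By (G3), covered points have excess risk $2\varepsilon$.

*Part III: the agnostic learner.* Take the class of vectors $400\varepsilon\,\pi$, where each row of $\pi$ is a probability vector. Then
$$V(z)=400\varepsilon\sum_j\min_az_{j,a}\le400\varepsilon/m=2\varepsilon.$$
Define
$$K_{j,a}=G_{j,a}+\frac{(1-y_{j,a})_+}m,\qquad \pi_{j,a}=\frac{K_{j,a}}{\sum_{a'}K_{j,a'}},\qquad L=400\varepsilon\,\pi.$$
Every row contains a zero score, so by (G2) the denominators lie in $[1/m,97]$. The array $\pi$ is supported on scores below $3$, so
$$\langle z,L(z)\rangle-V(z)\le400\varepsilon\cdot3r\theta=\gamma.$$

The map $K$ is $2N^2/\theta$-Lipschitz, and normalization multiplies this constant by at most $m(m+1)$. Hence $L$ is $C\,rN^2\varepsilon^2/\gamma$-Lipschitz with $C$ independent of $c_1$. By (3) this is at most $\lambda$ for small $c_1$. At a covered point some group has risk at least $400\varepsilon/97>4\varepsilon$, so the excess risk exceeds $2\varepsilon$.

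*Conclusion.* In both cases $\mathsf Q(\varepsilon)>T$. Hence
$$\log\mathsf Q(\varepsilon)\ge\frac r{64}\log N\ge c\rho\log(2\kappa/\rho).\qquad∎$$

**Proof of Corollary 5.1.** The upper bounds follow from Theorem 5.1.

For items 1 and 2, let $\varepsilon$ be the claimed lower bound. If $\varepsilon<\gamma$, use the class $[0,1]^k$ and the constant learner $L\equiv(\gamma,\dots,\gamma)$. Otherwise $\rho\ge c^{-1}\log Q$, and Theorem 5.2 gives $\mathsf Q(\varepsilon)>Q$ once $c$ is small enough.

For item 3, we have $d=k/A$ and $\kappa/d=\lambda/(\gamma kA)\ge(\lambda/\gamma)^{1/3}$. So $\rho=d$, and both theorems bound $\log\mathsf Q$ by constant multiples of $d\log(\lambda/\gamma)$. ∎

**Proof of Theorem 5.3.** Let $r=\lceil256b\rceil$, $N=\lambda^{1/4}$ and $s=96rn$. For $k\ge C$ we have $N\ge2^{16}$, $r\le k$ and $s\le k^{1/3}$. Also $N^{r/64}\ge\lambda^b$, so the procedure makes at most $T$ runs.

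Take the matrix $B$ of Lemma D.1. Call the $k$ vectors $R^h=((1+B_{ih})/2)_{i\in[k]}$ *base models*, and let the class be their convex hull.

*Part I: the seeds.* Put $\theta=\gamma/k$ and $\eta=\theta/(2kN)$. The component $\omega_j$ is a uniformly shifted grid of cubes of side $\theta$ in $\mathbb R^k$. In each open cube that meets $\mathcal S_k$, fix a point of $\mathcal S_k$ and a base model minimizing the weighted risk there. Since the cube has $\ell_1$-diameter $\gamma$, this model is $\gamma$-accurate throughout the cube.

Let $\phi_j(z)=\operatorname{clip}(\delta_j(z)/\eta)$, where $\delta_j(z)$ is the $\ell_\infty$-distance from $z$ to the walls of the grid. Then $\mathbb P(\phi_j(z)<1)\le2k\eta/\theta=1/N$, so Lemma 3.4 applies with $\ell=1/\eta$.

Let $P_j(z)$ be $\phi_j(z)$ times the base model of the cube containing $z$, and zero on the walls. This map is $1/\eta$-Lipschitz. Indeed, if $z,z'$ are not in the same open cube, all entries of $P_j(z)$ and $P_j(z')$ lie in $[0,\|z-z'\|_\infty/\eta]$.

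*Part II: the learner.* Let $L^0(z)$ be the mixture of base models with weights proportional to $\exp(-\beta\langle z,R^h\rangle)$, where $\beta=\log k/\gamma$. It minimizes the weighted risk minus $\beta^{-1}$ times the entropy, so it is $\gamma$-accurate. The derivative of $L_i^0$ in direction $v$ is $-\beta\operatorname{Cov}_h(R_i^h,\langle v,R^h\rangle)$, so $L^0$ is $\beta$-Lipschitz. Define
$$S=\sum_{t,j}W_t\phi^t_j,\qquad L=\frac{\sum_{t,j}W_tP^t_j+(1-S)_+L^0}{\max\{S,1\}}.$$
At each $z$ this is a convex combination of $\gamma$-accurate models, so it is $\gamma$-accurate.

At most $192r$ summands are non-zero at either of two given points, and each summand is $(2r\log_2N)/\eta$-Lipschitz. Both sums are therefore $\Lambda$-Lipschitz with $\Lambda=384r^2\log_2N/\eta$. The Lipschitz constant of $L$ is at most
$$3\Lambda+\beta=\frac{2304\,r^2k^2N\log_2N+\log k}\gamma\le\frac{r^2k^2N^2}\gamma\le\frac{k^4}\gamma\sqrt\lambda\le\lambda.$$

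*Part III: sparsity.* At a covered point $S>r/2\ge1$. There $L^0$ has weight zero, and $L$ is a mixture of at most $96r$ base models. So if all runs are covered, every $n$-ensemble is a mixture of at most $s$ base models. The value $v^\star$ is at most the worst-group risk of the uniform mixture of base models. By Lemma D.1, the excess risk of the ensemble is at least $\frac c2\min\{1,\sqrt{\log k/s}\}$. Since $s\le Cbn$, the theorem follows. ∎

## D Auxiliary results

We use four standard facts.

**(F1)** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) For any $g_1,\dots,g_n\in[0,1]^k$, the weights $z_t\propto\exp(\sqrt{8\log k/n}\sum_{s<t}g_s)$ satisfy
$$\max_i\frac1n\sum_tg_{t,i}\le\frac1n\sum_t\langle z_t,g_t\rangle+\sqrt{\frac{\log k}{2n}}.$$

**(F2)** (McDiarmid's inequality.) If a function of $s$ independent variables changes by at most $a$ when one variable changes, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(sa^2))$.

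**(F3)** Every subset of the unit ball of an $s$-dimensional normed space contains a $\delta$-net of size at most $(1+2/\delta)^s$.

**(F4)** For independent uniform signs $\zeta_i$ and any $x$, we have $\mathbb P(\sum_i\zeta_ix_i\ge\|x\|_2/2)\ge3/32$. This follows from the Paley–Zygmund inequality, the fourth-moment bound $3\|x\|_2^4$, and symmetry.

The last lemma is a variant of the sparsity bound of Klein and Young (2015).

**Lemma D.1.** If $k\ge C$ and $1\le s\le k^{1/3}$, there is $B\in\{-1,1\}^{k\times k}$ such that every $x\in\mathcal S_k$ with at most $s$ non-zero entries satisfies
$$\max_i(Bx)_i-\max_i(Bu)_i\ge c\min\big\{1,\sqrt{\log k/s}\big\}.$$

**Proof.** Draw the entries of $B$ independently and uniformly. Let
$$\nu=\lfloor(\log k)/5\rfloor,\qquad a=\lceil s/\nu\rceil,\qquad\delta=\frac1{4\sqrt a}\ge\frac1{4\sqrt s}.$$

Fix an $s$-sparse $x\in\mathcal S_k$ and split its support into at most $\nu$ blocks of size at most $a$. The Euclidean norms of the blocks sum to at least $1/\sqrt a$. Applying (F4) to each block gives
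$$\mathbb P\big((Bx)_i\ge2\delta\big)\ge(3/32)^\nu\ge k^{-1/2}.$$
The rows are independent, so $\max_i(Bx)_i<2\delta$ with probability at most $e^{-\sqrt k}$.

By (F3), the $s$-sparse probability vectors contain a $\delta$-net in $\ell_1$ of size at most $(9k\sqrt s)^s=e^{o(\sqrt k)}$. Hence, with probability tending to $1$, all of them satisfy $\max_i(Bx)_i\ge\delta$.

By (F2), with probability at least $1-2/k$ we also have $\max_i(Bu)_i\le2\sqrt{\log k/k}$, which is at most $\delta/2$ for large $k$. Some matrix satisfies both properties, and $\delta/2\ge c\min\{1,\sqrt{\log k/s}\}$. ∎
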